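# The Worst-Case Cost of Reducing the Smoothing Parameter in Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing algorithms for Support Vector Machines (SVMs) replace the hinge loss by $\alpha\psi(\cdot/\alpha)$, and take guarded Newton steps after each reduction of $\alpha$ until the predicted reduction is small. We determine the worst-case number of these steps, and its dependence on $\psi$. Let $\kappa=R^2/(\lambda\alpha)$, where $R$ bounds the data and $\lambda$ is the $\ell^2$ regularization parameter. Under mild conditions on $\psi$, the worst case, starting from the previous minimizer, is $\Theta(T)$ steps, where $T\,\psi'(-\sqrt\kappa/T)=1$. This is $\Theta(\kappa^{1/3})$ for square-root smoothing, $\Theta(\sqrt\kappa/\log\kappa)$ for softplus, and $\Theta(\sqrt{\kappa/\log\kappa})$ for Gaussian smoothing. The upper bound is independent of the size and dimension of the dataset. Armijo backtracking attains it in dimension three, and in high dimension no monotone line search improves it. No smoothing by a continuous, symmetric, unimodal kernel with finite mean achieves $\mathcal O(\kappa^{1/4})$.

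**AMS classification.** Primary: 65K05. Secondary: 49M15, 90C60.

## 1. Introduction

On a large dataset, Newton's method is attractive when it needs few steps, because every step reads all the data. Emirahmetoglu, Hajewski, Oliveira and Stewart [9], following [10], use it to train the $\ell^1$ SVM. Given data $(\mathbf x_i,y_i)\in\mathbb R^m\times\{\pm1\}$, put $\mathbf z_i=y_i\mathbf x_i$. They minimize

$$
f_\alpha(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\frac\alpha N\sum_{i=1}^N\psi\Big(\frac{1-\mathbf z_i^T\mathbf w}{\alpha}\Big)+\mu\|\mathbf w\|_1 \tag{1}
$$

with $\psi(u)=\frac12(u+\sqrt{1+u^2})$. Whenever the reduction predicted by the Newton step falls below $\eta\alpha$, the parameter $\alpha$ is multiplied by a fixed $\beta\in(0,1)$. We call the steps taken for one value of $\alpha$ a *stage*.

For samples from a Lipschitz density, they argue that most stages are very short. They also express the hope that the length of a stage can be bounded independently of $N$, of $\alpha$, and possibly of the data. In passing, they observe that their $\psi$ is not self-concordant, and that softplus smoothing can produce exponentially large Newton steps. This suggests a question: *how long can a stage be, and which property of $\psi$ decides it?*

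The deciding property is the tail of $\psi'$. Let $\lambda>0$ and $\|\mathbf x_i\|\le R$, and define $\kappa$ and $T=T(\kappa)$ by

$$
\kappa=\frac{R^2}{\lambda\alpha},\qquad T\,\psi'\Big(-\frac{\sqrt\kappa}{T}\Big)=1. \tag{2}
$$

For the smoothing of [9], $T\sim(4\kappa)^{1/3}$. Consider a stage that begins at the exact minimizer of $f_{\alpha/\beta}$, which we call the *warm start*. We prove three results.

- Under two mild conditions on $\psi$, backtracking finishes the stage in $\mathcal O(T)$ steps on every dataset (Theorem 3.2).
- On some datasets, every choice of step lengths that does not increase the objective needs $\Omega(T)$ steps (Theorem 4.2).
- Backtracking can need $\Omega(T)$ steps even when $m=3$ (Theorem 4.3).

The closest earlier upper bounds use generalized self-concordance [2, 15]. If $|\psi'''|\le C\psi''$, the Hessian is stable on balls of radius $\alpha/R$, which gives $\mathcal O(\sqrt\kappa)$ steps per stage. This is the best earlier bound we know for this iteration that is free of $N$ and $m$. The finer estimates in [15] for power-type losses have constants that grow with $N$.

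Other algorithms have guarantees on the objective error. Up to logarithms, Hessian stability gives $\sqrt\kappa$ steps for trust-region and regularized Newton methods [8, 12], and $\kappa^{1/3}$ linear solves with acceleration [4]. Applying square-root smoothing to the optimality conditions of a cone program gives a polynomial method, whose iteration bound grows with the number of constraints [7]. The lower bounds in [1, 4, 5] concern general function classes or local oracles. They do not show how the cost of (1) depends on $\psi$.

Our upper bound counts steps until the stopping test is met, as [9] does. We do not claim that this test certifies a small objective error. Theorem 4.2 bounds from below both the stopping time and the time needed to make that error small.

Section 2 describes the smoothings and the algorithm. Section 3 proves the upper bound, Section 4 constructs the slow datasets, and Section 5 lists some remaining questions.

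## 2. The algorithm

We first describe a family of smoothing functions, and then the iteration carried out within one stage.

### 2.1. Smoothing the hinge loss by a kernel

A *kernel* is a continuous, even probability density $k$ that is nonincreasing on $[0,\infty)$ and has a finite first moment. As in [6], we put

$$
\psi(u)=\int (u-s)_+\,k(s)\,ds,\qquad q(u)=\psi'(-u)=\int_u^\infty k(s)\,ds .
$$

Then $\psi''=k$, $\psi'(u)+\psi'(-u)=1$, and $0\le\psi(u)-u_+\le\psi(0)$. Also $uq(u)\to0$ and $uk(u)\to0$ as $u\to\infty$.

The smoothing of [9] has $k(u)=\frac12(1+u^2)^{-3/2}$. The logistic density gives the softplus smoothing of [13]. Gaussian kernels are used for quantile regression in [11].

With $U=\sqrt\kappa/T$, equation (2) reads

$$
q(U)=\frac U{\sqrt\kappa}=\frac1T. \tag{3}
$$

It has a unique solution, and $T>2$. Since $U$ increases with $\kappa$, it is bounded away from zero for $\kappa\ge1$. As $\kappa\to\infty$, either $U\to\infty$, or $U$ stays bounded and $q(U)\to0$. In both cases $Uq(U)\to0$. Since $T^2=\sqrt\kappa/(Uq(U))$, every kernel satisfies

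$$
T(\kappa)/\kappa^{1/4}\to\infty . \tag{4}
$$

### 2.2. One stage

Let $\mathbf g$ and $H$ be the gradient and Hessian of the smooth part of $f_\alpha$ at the current point. Fix $0<c_1<1$.

**Algorithm 1 (one stage).** Repeat the following.

1. Let $\mathbf d$ minimize $\mathbf g^T\mathbf d+\frac12\mathbf d^TH\mathbf d+\mu\|\mathbf w+\mathbf d\|_1$.
2. Compute the predicted reduction $\delta=-\mathbf g^T\mathbf d+\mu\|\mathbf w\|_1-\mu\|\mathbf w+\mathbf d\|_1$. Stop if $\delta<\eta\alpha$.
3. Take the first $t\in\{1,\frac12,\frac14,\dots\}$ with $f_\alpha(\mathbf w+t\mathbf d)\le f_\alpha(\mathbf w)-c_1t\delta$, and set $\mathbf w\gets\mathbf w+t\mathbf d$.

For $\mu=0$ we have $\mathbf d=-H^{-1}\mathbf g$ and $\delta=|\mathbf d^T\mathbf g|$. This is the guarded Newton method analyzed in [9, §3], where active set changes are left aside. For $\mu>0$ we use the proximal step above in place of the active set rules.

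Compare the model in line 1 at $\mathbf d$ and at $t\mathbf d$, using convexity of the $\ell^1$ norm. This gives $(1-t)\delta\ge\frac12(1-t^2)\mathbf d^TH\mathbf d$ for $0<t<1$. Hence

$$
\delta\ge\mathbf d^TH\mathbf d\ge\lambda\|\mathbf d\|^2. \tag{5}
$$

### 2.3. The stopping tolerance

A large tolerance makes the stage trivial. Define

$$
\eta_*=\sup_{u>0,\;k(u)>0}\frac{(\psi'(u)-\psi'(\beta u))^2}{k(u)}>0 .
$$

Suppose that $\mu=0$ and $k>0$, and write $u_i=(1-\mathbf z_i^T\mathbf w)/\alpha$. At the warm start,

$$
\mathbf g=\frac1N\sum_i\big(\psi'(\beta u_i)-\psi'(u_i)\big)\mathbf z_i .
$$

The Cauchy–Schwarz inequality gives $\delta\le\eta_*\alpha$, so no step is taken if $\eta>\eta_*$. Our lower bounds hold for every $\eta<\eta_*$.

For square-root smoothing and $\beta\le\frac12$, the choice $u=8/3$ shows that $\eta_*>0.21$. The value $\eta=1/10$ used in [9] is therefore covered.

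## 3. Convergence rate

A step is rejected when it meets much more curvature than the Hessian predicted. A heavy-tailed kernel lets the Hessian detect that curvature from a distance. We quantify this, and then apply the usual decrease-per-step argument [3, Chap. 9].

### 3.1. Assumptions

We call a kernel *regular* if there are $C_0$ and $\varepsilon\in(0,1)$ such that

$$
q(u)\le C_0(1+u)\,k(u),\qquad u^2k(u)^2\le C_0\,k((1+\varepsilon)u)\qquad\text{for all }u\ge0. \tag{6}
$$

The logistic and Gaussian kernels are regular, with $\varepsilon=1/4$. So is every kernel with $k(u)=\Theta(u^{-1-\gamma})$ as $u\to\infty$, where $\gamma>1$. Square-root smoothing is the case $\gamma=2$. Regularity is needed only for the upper bound.

### 3.2. Error of the linear model

**Lemma 3.1.** *For a regular kernel there is a constant $C_1$ such that, for all real $u$ and all $|v|\le\varepsilon U/2$,*

$$
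\psi(u+v)-\psi(u)-\psi'(u)v\le C_1T\Big(k(u)+\frac1\kappa\Big)v^2 .
$$

*Proof.* The left side is at most $\bar k v^2$, where $\bar k$ is the mean of $k$ between $u$ and $u+v$.

Suppose first that $|u|\le U$. If $|v|\ge|u|/2$, then $\bar k\le1/|v|\le2/|u|$. Otherwise $\bar k\le k(u/2)\le1/|u|$. In both cases we also have $\bar k\le k(0)$. Using (6) and (3),

$$
\bar k\le\frac{k(0)+2}{1+|u|}\le(k(0)+2)\,C_0\frac{k(u)}{q(|u|)}\le(k(0)+2)\,C_0\,T\,k(u).
$$

Now suppose that $|u|>U$, and put $s=|u|/(1+\varepsilon)$. Then $|u|-|v|\ge s\ge U/2$. By (6),

$$
\bar k\le k(s)\le\frac{\sqrt{C_0k(u)}}{s}\le2\sqrt{C_0}\,T\sqrt{\frac{k(u)}\kappa}\le\sqrt{C_0}\,T\Big(k(u)+\frac1\kappa\Big).\qquad\square
$$

### 3.3. Number of guarded Newton steps

**Theorem 3.2.** *Let $k$ be regular and $0<\eta\le1$. For every dataset, every $\mu\ge0$ and every starting point $\mathbf w_0$, Algorithm 1 takes at most*

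$$
C\,T(\kappa)\,\frac{f_\alpha(\mathbf w_0)-\min f_\alpha}{\eta\alpha}
$$

*steps, where $C$ depends only on $k$ and $c_1$. From the warm start it takes at most $2C\psi(0)\,T(\kappa)/(\beta\eta)$ steps. Both bounds also hold with exact line search.*

*Proof.* Put $\theta=\delta/\alpha$. A step $t\mathbf d$ changes $u_i$ by $v_i=-t\mathbf z_i^T\mathbf d/\alpha$. By (5), $|v_i|\le t\sqrt{\kappa\theta}$. So Lemma 3.1 applies to every data point if $t\sqrt\theta\le\varepsilon/(2T)$. Moreover,

$$
\frac\alpha N\sum_i\Big(k(u_i)+\frac1\kappa\Big)v_i^2\le t^2\Big(\frac1{N\alpha}\sum_ik(u_i)(\mathbf z_i^T\mathbf d)^2+\lambda\|\mathbf d\|^2\Big)=t^2\,\mathbf d^TH\mathbf d .
$$

Add the quadratic penalty, and use (5) and convexity of the $\ell^1$ norm. For such $t\le1$ we obtain

$$
f_\alpha(\mathbf w+t\mathbf d)\le f_\alpha(\mathbf w)-t\delta+(C_1+1)\,T\,t^2\delta .
$$

The Armijo condition therefore holds for all

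$$
0<t\le t_0:=\frac cT\min(1,\theta^{-1/2}),\qquad c=\min\Big(\frac\varepsilon2,\frac{1-c_1}{C_1+1}\Big).
$$

Backtracking accepts some $t\ge t_0/2$. A step is taken only if $\theta\ge\eta$, so it lowers $f_\alpha$ by at least

$$
\frac{c_1c}{2T}\,\alpha\min(\theta,\sqrt\theta)\ge\frac{c_1c}{2T}\,\eta\alpha .
$$

Exact line search lowers it by at least as much. This proves the first bound.

Finally, $|f_\alpha-f_{\alpha/\beta}|\le\psi(0)\alpha/\beta$ everywhere. The objective error at the warm start is thus at most $2\psi(0)\alpha/\beta$. $\square$

## 4. Slow datasets

In this section $k$ is any kernel, $\mu=0$ and $0<\eta<\eta_*$. Constants may depend on $k,\beta,\eta$ and $c_1$. We write $x=y\pm e$ to mean $|x-y|\le e$.

Both constructions have one coordinate that must travel a distance of order $T$, in suitable units. The Newton direction couples this motion to another coordinate. That coordinate soon reaches a region of large curvature, which the Hessian did not detect. Section 4.1 produces such objectives from data, and Sections 4.2 and 4.3 analyze the iterations.

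### 4.1. Data

Choose $u_*>0$ with $k(u_*)>0$ and $\ell^2>\eta k(u_*)$, where $\ell=\psi'(u_*)-\psi'(\beta u_*)$. Choose $0<\nu\le\min(10^{-3},1-c_1)$ small, and then $A$ large, so that $p_1=A\ell$ and $p_2=A^2k(u_*)$ satisfy

$$
\frac{(1-2\nu)^2}{1+2\nu}\cdot\frac{p_1^2}{p_2}>\eta,\qquad p_1\ge1,\qquad p_2\ge\frac{100}\nu . \tag{7}
$$

Put $M=20000\,p_1$.

We use variables $\boldsymbol\xi=(\xi_0,\dots,\xi_n)$. A *slab* consists of a vector $\mathbf a$, an interval $I$ of length at least 1, and a height $h$. Its *mass* is $h|I|$. It will contribute a term $S(\mathbf a^T\boldsymbol\xi)$ with $S''$ close to $h$ on $I$ and close to zero elsewhere.

Let $c_0>0$ be a small constant, fixed in the next lemma. A *layout of scale $\tau$* has $1\le n\le\tau$, and contains for each $j=1,\dots,n$:

- one *coupling slab*, with $\mathbf a=\mathbf e_0-\mathbf e_j$, $I\subset[-c_0\tau,c_0\tau]$ and $\frac1{100}\le h\le2$;
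- at most four *axis slabs*, with $\mathbf a=\mathbf e_j$, $I\subset[-50,50]$ and $1\le h\le M\tau$.

We require the coupling slabs to have total mass at most $c_0\tau$. An axis slab of height $M\tau$ is called a *wall*.

**Lemma 4.1.** *There are constants $B,c_0,C$ with the following property. Let $\kappa\ge C$, $N\ge C\kappa$ and $T/(2B)\le\tau\le T/B$. For every layout of scale $\tau$ there is a problem (1) with $N$ points in dimension $n+2$, with $R=1$, $\lambda\alpha=1/\kappa$ and $\lambda,\alpha=\Theta(\kappa^{-1/2})$, that behaves as follows.*

*Newton iterations from the warm start remain in a hyperplane. This hyperplane has affine coordinates $\boldsymbol\xi$, with the warm start at the origin, in which*

$$
\Phi(\boldsymbol\xi):=\frac{\tau^2}\alpha f_\alpha=P(\xi_0)+\sum_{j=1}^nQ_j(\xi_j)+\sum_{\text{slabs}}S(\mathbf a^T\boldsymbol\xi).
$$

*All these terms are convex, and the following hold.*

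*(a) On $[-c_0\tau,c_0\tau]$ we have $-P'=(1\pm\nu)p_1\tau$ and $P''=(1\pm\nu)p_2$.*

*(b) On $[-50,50]$ we have $1\le Q_j''\le1+\nu$. Also $|Q_j'(0)|$ is at most 1 plus the total mass of the slabs that involve $\xi_j$ and whose intervals meet $(-1,1)$.*

*(c) For each slab, $S'(0)=0$, $S''\le(1+\nu)h$ everywhere, and $S''\ge h/3$ on $I$. At points of $I$ at distance at least $\nu$ from both ends, $S''\ge(1-\nu)h$.*

*(d) At distance at least $\nu$ from $I$ we have $S''\le\nu h/(M\tau)$. To the left of $I$, $S''$ is nondecreasing.*

*Proof.* We choose $B$ large, then $c_0$ small, then $C$ large. By (4), $\tau\to\infty$ with $\kappa$. Set

$$
L=\frac{6A}{u_*},\qquad\alpha=\frac L{\sqrt\kappa},\qquad\lambda=\frac1{L\sqrt\kappa},\qquad\rho=\frac L\tau,\qquad r=\frac\rho\alpha=\frac{\sqrt\kappa}\tau\ge BU .
$$

The weight vector has coordinates $w_0,\dots,w_n$ and one more coordinate $w_*$. Put

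$$
w_0=6-\rho\xi_0,\qquad w_j=3-\rho\xi_j\quad(1\le j\le n).
$$

The quadratic penalty contributes the identity to the Hessian of $\Phi$. We specify the vectors $\mathbf z_i$, so the labels may be arbitrary. There are three groups of points, all of norm at most 1 for large $\kappa$.

*Driving points.* Choose $\omega\in[1-\nu/2,1-\nu/4]$ with $\omega N$ even, and put $\sigma=\sqrt{2\lambda/\omega}$. Take $\omega N/2$ copies of each of the vectors

$$
\sigma\mathbf e_*+\frac{\alpha u_*}6\mathbf e_0,\qquad \sigma\mathbf e_*-\frac{\alpha u_*}6\mathbf e_0 .
$$

No other point will involve $w_*$. On the hyperplane $w_*=1/\sigma$ the two residuals are opposite. Hence, for every smoothing parameter, $\partial f/\partial w_*=\lambda/\sigma-\omega\sigma/2=0$ throughout the hyperplane. The mixed second derivatives involving $w_*$ vanish there too, so Newton iterations remain in it.

These points contribute $\frac12\omega\tau^2(\psi(u)+\psi(-u))$ to $\Phi$, where $u=u_*-A\xi_0/\tau$. The second derivative in $\xi_0$ is $\omega A^2k(u)$.

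*Slab points.* For each slab, divide $I$ into $J=\lceil3h|I|rN/\kappa\rceil$ equal parts, with midpoints $b_1,\dots,b_J$. Note that $J\le4h|I|rN/\kappa$. Take the points $\mathbf a/\pi_i$, where $\pi_i=3-\rho b_i=3\pm Lc_0$.

With $y=\mathbf a^T\boldsymbol\xi$ we have $\mathbf a^T\mathbf w=3-\rho y$. These points therefore contribute $\frac{\tau^2}N\sum_i\psi(r(y-b_i)/\pi_i)$ to $\Phi$. Let $S$ be this function minus its linear term at $y=0$. Then

$$
S''(y)=\frac\kappa N\sum_{i=1}^J\pi_i^{-2}\,k\Big(\frac{r(y-b_i)}{\pi_i}\Big).
$$

By monotonicity of $k$, we obtain upper and lower bounds by replacing $\pi_i$ inside $k$ with $\pi=3+Lc_0$ and $\pi=3-Lc_0$. For fixed $\pi$, the total variation of $k$ bounds the Riemann sum error:

$$
\sum_ik\Big(\frac{r(y-b_i)}\pi\Big)=\frac{J\pi}{r|I|}\Pr\Big[y+\frac{\pi Z}r\in I\Big]\pm2k(0),
$$

where $Z$ has density $k$. Thus the two bounds on $S''(y)/h$ are within $\nu/2$ of the corresponding probabilities, once $c_0$ is small and $N/\kappa$ is large.

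Take $B\ge8/\nu$, so that $q(r\nu/8)\le1/T$ by (3). The probability is then at least $\frac12-\frac1T$ for $y\in I$. It is at least $1-\frac2T$ if $y$ is also at distance $\nu$ or more from both ends. This proves (c).

If $y$ is at distance at least $\nu$ from $I$, the summands are monotone in $b_i$. Since $|I|/J\le\nu/2$ and $\sqrt8\le\pi_i\le4$,

$$
S''(y)\le\frac{\kappa}{8N}\cdot\frac J{|I|}\int_{\nu/2}^\infty k(rb/4)\,db\le2h\,q(r\nu/8)\le\frac{2h}T .
$$

This gives the bound in (d) when $B\ge2M/\nu$. The monotonicity in (d) holds term by term.

*Balancing points.* Each coordinate is involved in $\mathcal O(N/\sqrt\kappa)$ slab points. So far, therefore, each partial derivative $\partial f_{\alpha/\beta}/\partial w_j$ at $\boldsymbol\xi=\mathbf 0$ has size at most $C_2/\sqrt\kappa$, with $C_2$ independent of $B$.

For $j=0,\dots,n$, add $\lceil32C_2N/\sqrt\kappa\rceil$ copies of $\zeta_j\mathbf e_j$, where $|\zeta_j|\le1/16$. Their residual is at least $\frac12$ when $|w_j|\le8$, so $\psi'\ge\frac12$ there. By the intermediate value theorem, we can choose $\zeta_j$ to make the $j$th partial derivative zero. Then $\boldsymbol\xi=\mathbf 0$ is exactly the warm start.

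For $|w_j|\le8$, these points add $\mathcal O(\sqrt\kappa\,k(1/(2\alpha)))=o(1)$ to the second derivative of $\Phi$ in $\xi_j$.

The slab and balancing points together number $\mathcal O(N\tau/\sqrt\kappa)=\mathcal O(N/B)$, which is at most $\nu N/4$. We complete the dataset with zero vectors. We collect in $P$ and the $Q_j$ all terms other than the functions $S$, including the linear terms removed above. The second-derivative bounds in (a) and (b) follow from (7) and the continuity of $k$.

*The gradient at the origin.* We have $\nabla\Phi(\mathbf 0)=(P'(0),Q_1'(0),\dots,Q_n'(0))$. This vector equals the change in the gradient of $(\tau^2/\alpha)f$ when the smoothing parameter goes from $\alpha/\beta$ to $\alpha$. The driving points contribute $-\omega p_1\tau\,\mathbf e_0$ to this change.

For the other points we use $|\psi'(u)-\psi'(\beta u)|\le q(\beta|u|)$. The balancing points contribute $\mathcal O(\tau\,q(\beta/(2\alpha)))=o(1)$ per coordinate. A slab contributes $\mathbf a$ times a number of size at most

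$$
2h|I|\max_iq(\beta r|b_i|/4).
$$

This is always at most the mass $h|I|$. If $I$ misses $(-1,1)$ and $B\ge4/\beta$, it is at most $2h|I|/T\le200M/B$. For large $B$ this proves (b).

It also gives $P'(0)=-\omega p_1\tau\pm(c_0\tau+1)$. Since $P'$ differs from $P'(0)$ by at most $2p_2c_0\tau$ on $[-c_0\tau,c_0\tau]$, part (a) follows. $\square$

Newton directions are invariant under these changes of scale. From now on, $\mathbf g$ and $\mathbf d$ denote the gradient and Newton direction of $\Phi$, and $\Phi_{ij}$ its second derivatives. Put

$$
\delta_\Phi=-\mathbf g^T\mathbf d=\tau^2\delta/\alpha,\qquad V=p_1\tau/p_2 .
$$

Two observations are used in both constructions. First, if $-g_0=(1\pm2\nu)p_1\tau$ and $\Phi_{00}\le(1+2\nu)p_2$, then Cauchy–Schwarz and (7) give

$$
\delta_\Phi\ge g_0^2/\Phi_{00}>\max\big(\eta\tau^2,\tfrac12p_2V^2\big). \tag{8}
$$

In particular, the stage does not stop.

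Second, suppose that a step $t\mathbf d$ carries some $\xi_j$ across a unit interval contained in one of its walls. By (c) and the convexity of the other terms,

$$
\Phi(\boldsymbol\xi+t\mathbf d)\ge\Phi(\boldsymbol\xi)-t\delta_\Phi+M\tau/6. \tag{9}
$$

If $t\delta_\Phi<M\tau/6$, this step increases $\Phi$. By convexity, so does every longer step.

### 4.2. Arbitrary line searches

A line search could stop inside a wall, where the Hessian does detect it. We therefore supply a fresh coordinate and a fresh wall for every unit of travel. Using new coordinates in succession is a familiar device in lower bounds [14].

**Theorem 4.2.** *Let $k$ be any kernel and $0<\eta<\eta_*$. There are $c',C'>0$ such that, for all $\kappa\ge C'$ and $N\ge C'\kappa$, some problem with this $\kappa$, with $N$ points and with dimension at most $T(\kappa)$, has the following property.*

*Start at the warm start and move along Newton directions, with any step lengths that do not increase $f_\alpha$. Then each of the first $\lfloor c'T(\kappa)\rfloor$ iterates satisfies*

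$$
\delta>\eta\alpha\qquad\text{and}\qquad f_\alpha(\mathbf w)-\min f_\alpha\ge c'\alpha .
$$

*Proof.* Take $\tau=T/B$ and $n=\lfloor c\tau\rfloor$, where $c\le c_0/3$ is a sufficiently small constant. We take $\kappa$ large after choosing $c$.

For each $j=1,\dots,n$, use a coupling slab on $[j-2,j+1]$ of height $1/100$, and a wall on $[1,21]$. Call their functions $G_j$ and $W_j$. Lemma 4.1 gives

$$
\Phi=P(\xi_0)+\sum_{j=1}^n\big(Q_j(\xi_j)+G_j(\xi_0-\xi_j)+W_j(\xi_j)\big).
$$

We show by induction that, while $\xi_0<n$, each step increases $\xi_0$ by an amount in $[0,1000)$, and that

$$
-\frac1{100}\le\xi_j\le\frac1{50}\Big(1+\min\{(\xi_0-j+3)_+,\,1005\}\Big)\qquad(1\le j\le n). \tag{10}
$$

These bounds hold at the origin. Consider an iterate that satisfies (10) and $0\le\xi_0<n$. In particular, every $\xi_j$ with $j\ge1$ is less than 21.

*Derivatives at the iterate.* Call $j$ *near* if $\xi_0-\xi_j$ is within $\nu$ of $[j-2,j+1]$. By (10), a near index satisfies

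$$
0<\xi_0-j+3<5. \tag{11}
$$

So at most five indices are near. For them $G_j''\le1/50$, and for the others $G_j''\le\nu/\tau$. Hence $\sum_jG_j''\le1$.

Integrating the bounds in (c) and (d) gives $|G_j'|\le1/25$ on $[-\tau,\tau]$. For small $c$ it follows that $-g_0=(1\pm2\nu)p_1\tau$, and so (8) holds.

Next, $|Q_j'(\xi_j)|\le23$ by (b). For the wall there are three cases:

- if $\xi_j\le0$, then $|W_j'|\le\nu$;
- if $0\le\xi_j\le1$, then $0\le W_j'\le W_j''$, by the monotonicity in (d);
- if $1\le\xi_j\le21$, then $0\le W_j'\le22M\tau\le66W_j''$.

Since $\Phi_{jj}=Q_j''+G_j''+W_j''$, we conclude that

$$
|g_j|\le66\,\Phi_{jj},\qquad|g_j|\le23M\tau . \tag{12}
$$

*The Newton direction.* Row $j$ of the Newton system gives

$$
d_j=\gamma_jd_0+s_j,\qquad\gamma_j=\frac{G_j''}{\Phi_{jj}}\in[0,G_j''],\qquad s_j=-\frac{g_j}{\Phi_{jj}},\qquad|s_j|\le66. \tag{13}
$$

Row 0 becomes

$$
\Big(P''+\sum_jG_j''(1-\gamma_j)\Big)d_0=-g_0+\sum_jG_j''s_j .
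$$

Therefore $d_0\ge V/2$. By (12) and (13), for small $c$ and large $\tau$,

$$
\delta_\Phi\le|g_0|d_0+66d_0+66\cdot23\,M\tau n\le3p_1\tau d_0. \tag{14}
$$

*Every permitted step is short.* Choose $j$ with $j-1\le\xi_0<j$. By (10), $-0.01\le\xi_j\le0.08$. Thus $\xi_0-\xi_j\in[j-2,j+1]$, so $G_j''\ge1/300$. Also $W_j''\le\nu$. It follows that $\gamma_j\ge1/400$.

For $t_*=1000/d_0$ and large $\tau$, we get

$$
\xi_j+t_*d_j\ge-0.01+2.5-66t_*\ge2 .
$$

This step crosses the interval $[1,2]$ of the wall. By (14), $t_*\delta_\Phi\le3000p_1\tau<M\tau/6$. By (9), every permitted step therefore has $0\le t<t_*$. It advances $\xi_0$ by less than 1000.

*Preservation of (10).* We sum $t\,d_j$ over all steps so far, including the present one, using (13). The total advance of $\xi_0$ is at most $n+1000$. The step lengths thus sum to at most $2(n+1000)/V$. For small $c$, the terms $ts_j$ contribute at most $1/100$ in absolute value.

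The terms $t\gamma_jd_0$ are nonnegative. Steps at which $j$ is not near contribute at most $\nu(n+1000)/\tau\le1/100$. By (11), the steps at which $j$ is near advance $\xi_0$ by at most $\min\{(\xi_0-j+3)_+,1005\}$ in total, where $\xi_0$ now denotes the new value. On those steps $\gamma_j\le1/50$. This proves (10) at the next iterate.

Thus (8) holds at the first $\lfloor n/1000\rfloor$ iterates, and $n=\Theta(T)$.

Finally, take any of these iterates and increase $\xi_0$ by $n$, keeping the other coordinates fixed. Along this segment $\partial\Phi/\partial\xi_0\le-p_1\tau/2$. Hence $\Phi-\min\Phi\ge p_1\tau n/2=\Omega(\tau^2)$, which is the second claim. $\square$

### 4.3. Backtracking in three dimensions

Backtracking tries only powers of two. We can therefore arrange that it never lands in a wall, and use the same two walls repeatedly. The mechanism is a damped and stabilized form of the classical two-cycle of Newton's method on $\sqrt{1+u^2}$.

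**Theorem 4.3.** *Let $k$ be any kernel and $0<\eta<\eta_*$. There are $c',C'>0$ such that, for all $\kappa\ge C'$ and $N\ge C'\kappa$, there is a problem with this $\kappa$ and with $N$ points in $\mathbb R^3$ on which Algorithm 1 takes at least $c'T(\kappa)$ steps from the warm start.*

*Proof.* Choose $\tau\in[T/(2B),T/B]$ so that $t=12/V$ is a power of $\frac12$. Take $n=1$ and a sufficiently small constant $c\le c_0/3$. Use a coupling slab $G$ on $[-20,c\tau+20]$ of height 2, and the following axis slabs.

| Interval | $[-3,-2]$ | $[1,8]$ | $[4,5]$ | $[11,12]$ |
|---|---|---|---|---|
| Height | $M\tau$ | $1$ | $4V$ | $M\tau$ |

Let $J_-=[-1,3]$ and $J_+=[6,10]$. The reflection $\xi_1\mapsto9-\xi_1$ exchanges these intervals and preserves the table.

Suppose that $0\le\xi_0\le c\tau$ and $\xi_1\in J_-\cup J_+$, as is true at the warm start. We claim that the stage does not stop, that backtracking selects $t$, and that $\xi_1$ moves to the other interval.

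*Derivatives at the iterate.* Lemma 4.1 gives $G''=2(1\pm\nu)$ and $3-2\nu\le\Phi_{11}\le4+7\nu$. More precisely,

$$
\Phi_{11}\le3+7\nu\ \text{ if }\xi_1\notin(1-\nu,8+\nu),\qquad\Phi_{11}\ge4-3\nu\ \text{ if }\xi_1\in[1+\nu,8-\nu].
$$

By (c) and (d), the slab on $[4,5]$ contributes $\mathcal O(1)$ to $g_1$ on $J_-$, and $4V(1\pm4\nu)$ on $J_+$. All other contributions to $g_1$ are $\mathcal O(c\tau+1)$, and so is the contribution of $G$ to $g_0$. For small $c$ and large $\tau$ we obtain

$$
-g_0=(1\pm2\nu)p_2V,\qquad g_1=\begin{cases}0\pm17\nu V&\text{on }J_-,\\ 4V\pm17\nu V&\text{on }J_+.\end{cases}
$$

In particular, (8) holds.

*The Newton direction.* Eliminating $d_1$ gives

$$
\Big(P''+G''-\frac{(G'')^2}{\Phi_{11}}\Big)d_0=-g_0-\frac{G''g_1}{\Phi_{11}} .
$$

By (7), the coefficient on the left is $(1\pm2\nu)p_2$, and the right side is $(1\pm3\nu)p_2V$. So $d_0=(1\pm6\nu)V$.

Now $\Phi_{11}d_1=G''d_0-g_1$ is positive on $J_-$ and negative on $J_+$. Its absolute value is $2V(1\pm16\nu)$. Therefore

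$$
t|d_1|=\frac{24}{\Phi_{11}}(1\pm16\nu).
$$

For $\xi_1\in J_-$ this gives the following bounds.

| $\xi_1$ | $[-1,\,1-\nu]$ | $[1-\nu,\,1+\nu]$ | $[1+\nu,\,3]$ |
|---|---|---|---|
| $t\,d_1$ | $[7.8,\,8.2]$ | $[5.8,\,8.2]$ | $[5.8,\,6.2]$ |

In each case $\xi_1+td_1\in[6.7,9.3]\subset J_+$, while $\xi_1+2td_1>12$. The reflected statements hold on $J_+$.

*The line search.* The step $2t$ crosses a wall. Since $\delta_\Phi\le|g_0|d_0+|g_1||d_1|\le2p_2V^2$, we have

$$
2t\delta_\Phi\le48p_1\tau<M\tau/6 .
$$

By (9), the step $2t$ and all longer steps are rejected.

Along the step $t$, every term of $\Phi$ except the slab on $[4,5]$ has second derivative $\mathcal O(1)$. The derivative of that slab changes by at most $4.1V$, over a distance of at most 8.2. Hence, for large $\tau$,$$
\Phi(\boldsymbol\xi+t\mathbf d)\le\Phi(\boldsymbol\xi)-t\delta_\Phi+35V .
$$

By (7) and (8), $(1-c_1)t\delta_\Phi\ge6\nu p_2V\ge600V$. So $t$ is accepted, which proves the claim.

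Each step advances $\xi_0$ by $td_0\in(0,13]$. The stage therefore has at least $c\tau/13=\Omega(T)$ steps. $\square$

### 4.4. Summary of results

Fix a regular kernel, fix $\beta$ and $c_1$, and let $0<\eta<\min(1,\eta_*)$. By Theorems 3.2 and 4.3, the longest warm-started stage of Algorithm 1 has $\Theta(T(\kappa))$ steps in every dimension $m\ge3$. (For $m>3$, pad the data with zeros.) If the dimension is unrestricted, Theorem 4.2 gives the same order for the best monotone line search, even one chosen with full knowledge of the data.

Solving (3) gives the following values.

| Smoothing | Tail $q(u)$ | Longest stage |
|---|---|---|
| Gaussian | $\Theta(e^{-u^2/2}/u)$ | $\Theta(\sqrt{\kappa/\log\kappa})$ |
| Softplus | $\Theta(e^{-u})$ | $\Theta(\sqrt\kappa/\log\kappa)$ |
| Square root | $\Theta(u^{-2})$ | $\Theta(\kappa^{1/3})$ |
| Student, $\gamma>1$ degrees of freedom | $\Theta(u^{-\gamma})$ | $\Theta(\kappa^{\gamma/(2\gamma+2)})$ |

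All of these smoothings approximate the hinge loss uniformly within $\mathcal O(\alpha)$. The Student exponents approach $1/4$ as $\gamma\downarrow1$. By (4), no kernel attains that limit.

Taking $N=\Theta(\kappa)$ gives $\lambda,\alpha=\Theta(N^{-1/2})$ in both constructions. One stage of the method of [9] can then take $\Theta(N^{1/3})$ steps, although $\alpha$ lies well inside the range $1\gg\alpha\gg1/N$. This is consistent with the analysis there, which fixes $\lambda$ and the sampling density.

## 5. Conclusion

No choice of kernel or monotone line search bounds the length of a stage uniformly over all problems. The kernel nevertheless changes the worst case by a power of $\kappa$. Square-root smoothing is polynomially better than softplus or Gaussian smoothing, and heavier tails are better still.

For softplus, Theorem 4.2 also shows that no monotone line search along Newton directions can match the accelerated rate of [4].

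Three questions remain. Does some line search reduce the objective error to $\eta\alpha$ in $\mathcal O(T)$ steps? Can a schedule with $\beta\to1$ beat $T$ steps per halving of $\alpha$? How does the cost of the best line search depend on $m$ when $m$ is much smaller than $T$?
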